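# Following the Offline Oracle: Optimal Dynamic Regret for Every Path Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baby and Wang (2021) analyse dynamic regret for exp-concave losses through an offline oracle, the best comparator sequence under a total variation budget $C_n$. Their learner never computes this oracle. We ask whether the oracle can itself be the learner. For squared error losses it is the fused lasso, and one solution per round is not enough: for every penalty level and every random linear perturbation of the last fitted value, the regret is $\Omega(\sqrt{nC_n})$. The average of two perturbed solutions attains the optimal $O(n^{1/3}C_n^{2/3})$. More generally, the mean perturbed solution is a proper learner for $\alpha$-exp-concave losses on any convex body, with path length measured in any norm. The leading term of its regret is $O((\Lambda nC_n^2/\alpha)^{1/3})$, where $\Lambda$ is a Dirichlet eigenvalue of the dual unit ball. We prove a lower bound that matches this term, as $n\to\infty$, within a factor of 15 for every norm and every dimension.

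## 1 Introduction

We study an online learning game with $n$ rounds. In round $t$ the learner picks a point $x_t$ of a compact convex set $\mathcal W\subset\mathbb R^d$, and the adversary then reveals a convex loss $f_t$. Following Zinkevich (2003), the learner is compared with a moving sequence $u_{1:n}$ in $\mathcal W$. The dynamic regret and the path length are

$$R_n(u_{1:n})=\sum_{t=1}^n \big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{TV}(u_{1:n})=\sum_{t=2}^n\|u_t-u_{t-1}\|.$$

Here $\|\cdot\|$ is an arbitrary norm, and $K$ denotes the unit ball of its dual. The norm determines which kinds of drift are cheap: sparse drift for $\ell_1$, and low-rank drift for the nuclear norm.

For exp-concave losses and the $\ell_1$ norm, Baby and Wang (2021) showed that a strongly adaptive learner has regret $\tilde O(d^{3.5}(n^{1/3}C_n^{2/3}\vee1))$ against all sequences with $\mathrm{TV}\le C_n$. Their proof examines the KKT conditions of the *offline oracle*, the sequence of least total loss within this budget. For squared error losses the oracle is the fused lasso, the standard estimator in TV-denoising.

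This suggests a direct question. **Can one refit the oracle on the losses seen so far and play its most recent value?** For a constant comparator and squared error losses this is Follow the Leader, whose regret is logarithmic.

To make the question precise, fix a penalty $\lambda>0$, a starting point $u_0\in\mathcal W$ and a vector $p\in\mathbb R^d$. Let $\hat u_t(p)$ be the last component of a solution of

$$\min_{u_1,\dots,u_t\in\mathcal W}\ \sum_{s<t}f_s(u_s)+\lambda\sum_{s=1}^t\|u_s-u_{s-1}\|-\langle p,u_t\rangle. \tag{1}$$

At $p=0$ this is the oracle's program in Lagrangian form, started from $u_0$. A nonzero $p$ perturbs only the value about to be played.

The right law for $p$ comes from an eigenvalue problem. Let $\mathcal G$ be a symmetric convex body containing the gradients of the losses. Let $H^1_0(K)$ be the set of functions in $H^1(\mathbb R^d)$ that vanish outside $K$. Define

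$$\Lambda=\min\Big\{\max_{g\in\mathcal G}\int\langle g,\nabla\phi\rangle^2\ :\ \phi\in H_0^1(K),\ \int\phi^2=1\Big\}. \tag{2}$$

Our contributions are as follows.

- For online TV-denoising, playing one solution of (1) costs $\Omega(\sqrt{nC_n})$, whatever $\lambda$ and the law of $p$ may be. Playing the average of two independently perturbed solutions costs $O(n^{1/3}C_n^{2/3})$ (Theorem 1).
- For exp-concave losses, let $\phi$ attain (2), draw $p/\lambda$ from $\phi^2$, and play $\mathbb E\,\hat u_t(p)$. After aggregating over $\lambda$ and $u_0$, the regret is at most $\frac94(\Lambda nC_n^2/\alpha)^{1/3}$ plus an additive logarithmic term. The learner is proper, needs no smoothness and does not know $C_n$ (Theorems 5 and 6).
- For every norm and gradient set, no learner improves on this by more than a factor of 15 as $n\to\infty$ (Theorem 7). So $\Lambda$ captures the whole dependence of the leading term on the geometry. For example, with gradients bounded in Euclidean norm, the dimension factor is $d^{\frac23(1-1/q)}$ for $\ell_q$ path length. It is $m^{1/3}$ for nuclear-norm path length on $m\times m$ matrices.

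## 2 Related Work

For convex losses the optimal dynamic regret is $O(\sqrt{n(1+C_n)})$ (Zhang et al., 2018). For curved losses, Yuan and Lamperski (2020) obtained $O(\sqrt{nC_n}\vee\log n)$, and Baby and Wang (2021, 2022) found the rate $n^{1/3}C_n^{2/3}$. Later work reduced the dimension factor for exp-concave losses under Euclidean path length. Zhang et al. (2025) obtained $d$, and Wang et al. (2026a, 2026b) obtained $d^{2/3}$.

The best bound we know is $O(d\log^2n+d^{1/3}n^{1/3}C_n^{2/3}\log^{4/3}n)$, due to Li et al. (2026), who also show that $d^{1/3}$ is necessary. We remove the logarithm from their leading term and determine that term for all norms, with universal constants. In the $\ell_1$ setting of Baby and Wang, their result gives a factor $d^{1/3}$, while our leading term is free of $d$. Their algorithm is faster than ours, and their lower bound is non-asymptotic.

Perturbing a leader is the method of Hannan (1957) and Kalai and Vempala (2005). Its mean is studied as a smoothed potential by Abernethy et al. (2014). The closest construction to ours is the *functional Steiner point* of Sellke (2020), which averages $\hat u_t(p)$ over uniform $p$ in the dual ball in order to chase convex functions. We use the same potential with a different law for $p$. In chasing, each loss is seen before the move. Here it is seen afterwards, and our analysis concerns the cost of that delay. The recursion for (1) in one dimension is the dynamic program of Johnson (2013).

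Squared Dirichlet eigenfunctions minimize Fisher information, a fact used in bounded mean estimation by Levit (1980) and Bickel (1981). Our lower bound adapts the Gaussian shift argument of Kuelbs and Li (1993). It estimates the least energy needed to keep a Brownian path inside a tube, which Lifshits and Setterqvist (2015) studied in one dimension.

## 3 Performance guarantees for squared error losses

We begin with online TV-denoising, where both the obstacle and its remedy are visible. The labels are fixed before the game, and we take $u_0=0$.

- The learner predicts $x_t\in\mathcal W=[-1,1]$.
- A label $y_t\in[-1,1]$ is revealed.
- The learner pays $f_t(x_t)=\frac12(y_t-x_t)^2$.

**Theorem 1.** *Let $1\le C_n\le n/8$.*

*(a) Fix any $\lambda>0$ and any law $\mu$ on $(-\lambda,\lambda)$. Play $x_t=\hat u_t(p_t)$ with $p_t\sim\mu$. Then some labels and some comparator with $\mathrm{TV}\le C_n$ force $\mathbb ER_n\ge c\sqrt{nC_n}$, where $c>0$ is an absolute constant.*

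*(b) Draw $p_t,p_t'$ independently from the density $\lambda^{-1}\cos^2(\pi p/2\lambda)$ on $(-\lambda,\lambda)$. Play $x_t=\frac12(\hat u_t(p_t)+\hat u_t(p_t'))$. Then for all labels and comparators,*

$$\mathbb ER_n(u_{1:n})\le\lambda\big(1+\mathrm{TV}(u_{1:n})\big)+128\pi^2n/\lambda^2.$$

*For $\lambda=(n/C_n)^{1/3}$ and $\mathrm{TV}(u_{1:n})\le C_n$, this is $O(n^{1/3}C_n^{2/3})$.*

**Remark 2.** Taking $\mu$ to be the point mass at zero shows that the unperturbed fused lasso fails at every penalty level. Perturbations with $|p|>\lambda$ return $\operatorname{sign}(p)$ regardless of the data. The rate in (b) matches the lower bound of Baby and Wang (2021, Proposition 11).

### 3.1 Proof strategy for Theorem 1

We use the expected optimal value of (1) as a potential. As long as $p$ lies in the dual ball $\lambda K$, allowing the comparator one more move does not change this value. The regret therefore reduces to a sum of one-round terms.

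For intuition, a second-order expansion suggests that the one-round term of the mean prediction $x$ is

$$\tfrac12(y_t-x)^2\,\mathbb E\,\hat u_t'(p)-\tfrac12\operatorname{Var}\hat u_t(p).$$

The first part can be of order $1/\lambda$. Integration by parts bounds it by the standard deviation of $\hat u_t(p)$ times the square root of the Fisher information of $p$. The negative variance then leaves only $O(1/\lambda^2)$. Playing one draw adds back all of the variance, whereas playing the average of two adds back half. Lemma 4 turns this into an exact inequality.

### 3.2 Regret analysis

The two lemmas below hold in any dimension and for any norm. Define continuous convex functions on $\mathcal W$ by

$$w_1(u)=\lambda\|u-u_0\|,\qquad w_{t+1}(u)=\min_{u'\in\mathcal W}\big\{w_t(u')+f_t(u')+\lambda\|u-u'\|\big\}.$$

For a function $w$ on $\mathcal W$, write $w^*(p)=\max_{u\in\mathcal W}\{\langle p,u\rangle-w(u)\}$. Then $\hat u_t(p)$ attains the maximum in $w_t^*(p)$. The maximizer is unique for almost every $p$, because the convex function $w_t^*$ is differentiable almost everywhere.

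**Lemma 3 (regret decomposition).** *For $p\in\lambda K$ we have $w_1^*(p)=\langle p,u_0\rangle$ and $w_{t+1}^*(p)=(w_t+f_t)^*(p)$. If $p$ is a random vector in $\lambda K$ with mean zero, then any predictions satisfy*

$$R_n(u_{1:n})\le\lambda\big(\|u_1-u_0\|+\mathrm{TV}(u_{1:n})\big)+\sum_{t=1}^nT_t,$$

*where $T_t=f_t(x_t)+\mathbb E(w_t+f_t)^*(p)-\mathbb Ew_t^*(p)$.*

*Proof.* For $p\in\lambda K$, the maximum of $\langle p,u\rangle-\lambda\|u-u'\|$ over $u$ is $\langle p,u'\rangle$. This gives both identities. Telescoping yields $\sum_tf_t(x_t)=\sum_tT_t-\mathbb Ew_{n+1}^*(p)$. Since $p$ has mean zero,

$$-\mathbb Ew_{n+1}^*(p)\le w_{n+1}(u_n)\le\sum_{t=1}^n\big(f_t(u_t)+\lambda\|u_t-u_{t-1}\|\big).\qquad\square$$

**Lemma 4 (bounding $T_t$).** *Let $p$ have density $\phi^2$ with $\phi\in H^1(\mathbb R^d)$. Let $w$ and $f$ be continuous and convex on $\mathcal W$, let $\hat u(p)$ attain $w^*(p)$, and put $x=\mathbb E\hat u(p)$. Suppose that for some $v\in\mathbb R^d$, $a\in[-1,1]$ and $\alpha,\delta>0$, the function $r(u)=\langle v,u-x\rangle$ satisfies*

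$$\alpha|r(u)|\le\delta\quad\text{and}\quad f(u)\ge f(x)+a\,r(u)+\tfrac\alpha2r(u)^2\qquad\text{for all }u\in\mathcal W.$$

*Put $\mathcal E=\int\langle v,\nabla\phi\rangle^2$ and $T=f(x)+\mathbb E(w+f)^*(p)-\mathbb Ew^*(p)$. Then*

$$\text{(i)}\ \ T\le\frac{(1+\delta)^3}{2\alpha}\mathcal E,\qquad\text{(ii)}\ \ T+\frac\alpha4\,\mathbb E\,r(\hat u(p))^2\le\frac{2(1+\delta)^4}{\alpha}\mathcal E.$$

*Proof.* Changing the signs of $v$ and $a$ if necessary, assume $a\ge0$.

*Step 1: introduce the loss gradually.* For $s\in[0,1]$ and $p\in\mathbb R^d$, let

$$H(s,p)=\max_{u\in\mathcal W}\Big\{\langle p,u\rangle-w(u)-sa\,r(u)-\tfrac\alpha2s^2r(u)^2\Big\}.$$

Then $H(0,p)=w^*(p)$ and $f(x)+(w+f)^*(p)\le H(1,p)$.

For $s>0$, strict concavity in $r$ shows that all maximizers share one value $r_s(p)$ of $r$. By compactness this value is continuous in $(s,p)$. Danskin's theorem gives $\partial_sH=-ar_s-\alpha sr_s^2$, so

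$$T\le\int_0^1D(s)\,ds,\qquad D(s)=-a\,\mathbb Er_s-\alpha s\,\mathbb Er_s^2.$$

Write $r_0(p)=r(\hat u(p))$. The choice of $x$ gives $\mathbb Er_0=0$.

*Step 2: compare with a shifted perturbation.* Fix $s>0$ and put $\tau=s(1+s\delta)$. We claim that

$$r_s(p-\tau v)\le r_0(p)\le r_s(p+\tau v). \tag{3}$$

Let $r_\pm=r_s(p\pm\tau v)$ and abbreviate $r_0=r_0(p)$. Adding the optimality inequalities at $(0,p)$ and at $(s,p\pm\tau v)$ gives

$$(r_\pm-r_0)\Big(\pm\tau-sa-\tfrac\alpha2s^2(r_\pm+r_0)\Big)\ge0.$$

If $r_+<r_0$, then $\frac\alpha2(r_++r_0)<\delta$, so the second factor is positive. This is a contradiction. If $r_->r_0$, the second factor is negative, which is again a contradiction.

*Step 3: move the shift onto the density.* Let $\Delta_\pm=\phi(\cdot\mp\tau v)-\phi$, so that $\int\Delta_\pm^2\le\tau^2\mathcal E$. By (3) and a change of variables,

$$0=\int\phi^2r_0\le\int(\phi+\Delta_+)^2r_s.$$

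Hence, for any $\beta>0$,

$$-a\,\mathbb Er_s\le\int\big(2|\phi\Delta_+|+\Delta_+^2\big)|r_s|\le\beta\alpha s\,\mathbb Er_s^2+\frac{\tau^2\mathcal E}{\alpha}\Big(\frac1{\beta s}+\delta\Big). \tag{4}$$

Taking $\beta=1$ gives $D(s)\le s(1+s\delta)^3\mathcal E/\alpha$. Integrating over $s$ proves (i).

*Step 4: retain some variance.* By (3), $r_0(p)^2\le\max\{r_+,0\}^2+\min\{r_-,0\}^2$. Change variables in each term and use $(\phi+\Delta_\pm)^2\le\frac32\phi^2+3\Delta_\pm^2$ to obtain

$$\mathbb Er_0^2\le\tfrac32\,\mathbb Er_s^2+6(\delta/\alpha)^2\tau^2\mathcal E.$$

Combining this with (4) at $\beta=1/4$ gives

$$D(s)+\frac{\alpha s}2\,\mathbb Er_0^2\le\frac{\tau^2\mathcal E}\alpha\Big(\frac4s+\delta+3s\delta^2\Big)\le\frac{4s(1+\delta)^4}\alpha\mathcal E.$$

Integrating over $s$ proves (ii). $\square$

*Proof of Theorem 1(b).* Let $x=\mathbb E\hat u_t(p)$. The hypothesis of Lemma 4 on $f_t$ holds with equality for $v=2$, $a=(x-y_t)/2$ and $\alpha=1/4$, and we may take $\delta=1$. For $\phi(p)=\lambda^{-1/2}\cos(\pi p/2\lambda)$ we have $\mathcal E=\pi^2/\lambda^2$. The average of two draws has expected loss

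$$f_t(x)+\tfrac14\operatorname{Var}\hat u_t(p)=f_t(x)+\tfrac\alpha4\,\mathbb E\,r(\hat u_t(p))^2.$$

Lemma 4(ii) therefore bounds the expectation of $T_t$ by $128\pi^2/\lambda^2$. Now apply Lemma 3. $\square$

Part (a) is proved in Appendix A.

## 4 Performance guarantees for exp-concave losses

We work under the following assumptions.

- **EC-1.** The sets $\mathcal W$ and $\mathcal G$ are compact and convex with nonempty interior, and $\mathcal G=-\mathcal G$.
- **EC-2.** For every $t$ and $x\in\mathcal W$ there is a $g\in\mathcal G$ such that, for all $u\in\mathcal W$,
$$f_t(u)\ge f_t(x)+\langle g,u-x\rangle+\tfrac\alpha2\langle g,u-x\rangle^2.$$
- **EC-3.** The number $\delta=\alpha\max\{\langle g,u-x\rangle:g\in\mathcal G,\ u,x\in\mathcal W\}$ is at most $1/2$.

EC-2 is the form of exp-concavity used by Baby and Wang. Suppose that $e^{-\alpha_0f_t}$ is concave and the gradients lie in $\mathcal G$, and let $L$ be the maximum appearing in EC-3. Then EC-2 and EC-3 hold with $\alpha=\frac12\min\{\alpha_0,1/L\}$. This follows from the tangent inequality and $\log(1-z)\le-z-z^2/4$ for $|z|\le1$.

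Fix an even minimizer $\phi$ of (2), which exists by Lemma 11. The **mean oracle** with parameters $(\lambda,u_0)$ plays

$$x_t=\int\hat u_t(\lambda\xi)\,\phi(\xi)^2\,d\xi\ \in\mathcal W.$$

**Theorem 5.** *For all losses satisfying EC-1 to EC-3 and all comparators in $\mathcal W$, the mean oracle has*

$$R_n(u_{1:n})\le\lambda\big(\|u_1-u_0\|+\mathrm{TV}(u_{1:n})\big)+\frac{(1+\delta)^3\Lambda n}{2\alpha\lambda^2}.$$

*Proof.* The perturbation $p=\lambda\xi$ lies in $\lambda K$ and has mean zero. Apply Lemma 4(i) with $a=1$ and with $v$ equal to the vector $g$ that EC-2 provides at $x_t$. By scaling, $\mathcal E\le\Lambda/\lambda^2$. Lemma 3 completes the proof. $\square$

To remove the tuning, let $\mathcal N\subset\mathcal W$ be finite and put $Q=(1+\delta)^3\Lambda$. Run one mean oracle for each $u_0\in\mathcal N$ and each $\lambda_k=\sqrt{nQ}/k$, where $1\le k\le\lceil\sqrt n\rceil$. Play their weighted average, giving an oracle with cumulative loss $\ell$ a weight proportional to $e^{-\alpha\ell/2}$.

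**Theorem 6 (adaptivity).** *For every comparator, with $\bar C=\mathrm{TV}(u_{1:n})+\operatorname{dist}(u_1,\mathcal N)$, this learner has*

$$R_n(u_{1:n})\le\frac32(1+\delta)\Big(\frac{\Lambda n\bar C^2}\alpha\Big)^{1/3}+\frac{\frac32+2\log(|\mathcal N|\lceil\sqrt n\rceil)}\alpha.$$

Let $D$ be the diameter of $\mathcal W$ in $\|\cdot\|$. A single starting point gives $\bar C\le\mathrm{TV}+D$, which suffices when $C_n\ge D$.

For smaller budgets, take a net of radius $\varepsilon=1/(\alpha\sqrt{nQ})$ with at most $(1+2D/\varepsilon)^d$ points. Then $\bar C$ can be replaced by $\mathrm{TV}(u_{1:n})$, and the additive term becomes $O\big(\frac d\alpha\log(2+n+\alpha^2D^2\Lambda)\big)$.

Let $R_n^*(C_n)$ be the minimax expected regret over losses satisfying EC-2 and comparators with $\mathrm{TV}\le C_n$.

**Theorem 7 (lower bound).** *Fix the norm, $\mathcal W$, $\mathcal G$ and $\alpha$. If $\sqrt n\,C_n\to\infty$ and $C_n/n\to0$, then for all large $n$,*

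$$R_n^*(C_n)\ge\frac25(1-\delta)^{4/3}\Big(\frac{\Lambda nC_n^2}\alpha\Big)^{1/3}.$$

*This also holds for improper learners. The hard losses are least-squares losses, and $e^{-\alpha f_t}$ is concave on $\mathcal W$ for each of them.*

Both theorems are proved in Appendix B. Together they give the following.

**Corollary 8.** *If $nC_n^2/\log^3n\to\infty$ and $C_n/n\to0$, then every limit point of*

$$\frac{R_n^*(C_n)}{(\Lambda nC_n^2/\alpha)^{1/3}}$$

*lies in $\big[\frac25(1-\delta)^{4/3},\ \frac32(1+\delta)\big]$. The ratio of the endpoints is below $15$, and it tends to $3.75$ as $\delta\to0$.*

**Example 9 (symmetric norms).** Let $\mathcal G$ be the Euclidean ball of radius $G$. For each norm below, $\Lambda$ equals $G^2/d$ times the lowest Dirichlet eigenvalue of the Laplacian on $K$. We write $j_d$ for the first positive zero of the Bessel function $J_{d/2-1}$. The calculations are in Appendix B.

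| Path norm | $\Lambda/G^2$ | Factor multiplying $n^{1/3}C_n^{2/3}$ |
|---|---|---|
| $\ell_1$ | $\pi^2/4$ | $1$ |
| $\ell_2$ | $j_d^2/d=\Theta(d)$ | $d^{1/3}$ |
| $\ell_q$, $1\le q\le\infty$ | $\Theta(d^{2-2/q})$ | $d^{\frac23(1-1/q)}$ |
| nuclear, $d=m^2$ | $\Theta(m)$ | $m^{1/3}$ |

**Remark 10 (using the oracle).** Theorem 5 holds for any even admissible $\phi$, with its value in (2) in place of $\Lambda$. For $\ell_1$ path length, the optimal perturbation has independent $\cos^2$ coordinates. In that case the learner only needs to draw these coordinates, solve the convex program (1), and average. It uses no gradients and no separate projection step.

## 5 Conclusion and further discussions

The offline oracle is a suboptimal forecaster on its own and becomes an optimal one after perturbation and averaging. The best perturbation in our analysis is the squared ground state of the dual ball. The corresponding eigenvalue determines the minimax regret within a universal factor.

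Two limitations remain. The lower bound is asymptotic, and the horizon from which it applies depends on the geometry. Also, the adaptive learner for $C_n\ll D$ uses a net of starting points whose size is exponential in $d$. It would be useful to remove this net, and to find the analogue of $\Lambda$ for strongly convex losses, which have curvature in every direction.

## A Proofs for Section 3

*Proof of Theorem 1(a).* Our labels and comparators will not depend on $p$. It therefore suffices to bound the regret of $\hat u_t=\hat u_t(p)$ for each fixed $|p|<\lambda$, and then average over $\mu$.

Put $\psi_t(u)=w_t(u)+f_t(u)-pu$. Since $|p|<\lambda$, its unique minimizer is $\hat u_{t+1}$. The identities in Lemma 3 give

$$\sum_tf_t(\hat u_t)=\sum_tS_t-w_{n+1}^*(p),\qquad S_t=\psi_t(\hat u_t)-\min\psi_t\ge0.$$

Take any $s_0,\dots,s_n\in[-\lambda,\lambda]$ and put $q_t=s_{t-1}-s_t$. In (1), use $\lambda|u_t-u_{t-1}|\ge s_{t-1}(u_t-u_{t-1})$, sum by parts, and minimize over each $u_t$. This bounds $-w^*_{n+1}(p)$ from below and yields

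$$\sum_tf_t(\hat u_t)\ge\sum_tS_t+\sum_t\big(q_ty_t-\tfrac12q_t^2\big)-|s_n-p|. \tag{5}$$

Let $\lambda_0=c_0\sqrt{n/C_n}$, where $c_0\le1$ is a small absolute constant chosen in case (c).

**Case (a): $\lambda\ge\lambda_0$.** Use $J=4\lceil C_n\rceil\le n$ runs of length $\ell=\lfloor n/J\rfloor$. Their labels are $b,-b,b,\dots$ with $b=1/16$, and the last label is repeated in any remaining rounds. The comparator $u_t=y_t$ has zero loss and $\mathrm{TV}\le2bJ\le C_n$.

Put $\kappa=\min\{1,\lambda/(\ell b)\}$ and $s_0=p$. Set $q_t=\kappa y_t$ on runs $1,\dots,J-2$ if $p\ge0$, and on runs $2,\dots,J-1$ if $p<0$. Set $q_t=0$ elsewhere. Then every $s_t$ lies in $[-\lambda,\lambda]$ and $s_n=p$. By (5),

$$R_n\ge\tfrac12(J-2)\ell\kappa b^2\ge\min\{n/2048,\ \lambda C_n/16\}=\Omega(\sqrt{nC_n}).$$

**Case (b): $\lambda<1/8$.** Alternate the labels $\pm1$. Since $|w_t'-p|\le2\lambda$, we have $|\hat u_{t+1}-y_t|\le1/4$. Every round after the first costs the learner at least $49/32$, while the zero comparator pays $1/2$. Thus $R_n\ge n-1$.

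**Case (c): $1/8\le\lambda<\lambda_0$.** Put $m=\lceil\lambda\rceil$ and $b=\lambda/m\in[1/8,1]$. Use runs of length $2m$ with labels $b,-b,b,\dots$. In (5) take $s_0=\lambda$ and $q_t=y_t$, which keeps every $s_t$ in $[-\lambda,\lambda]$. The regret against zero is then at least $\sum_tS_t-2\lambda$.

The derivative $w_{t+1}'(u)$ equals $w_t'(u)+u-y_t$ clipped to $[-\lambda,\lambda]$. Consider $u<0$. After a positive run, $w'(u)=-\lambda$. After the following negative run, $w'(u)=\max\{-\lambda,\lambda+2mu\}$. After $j$ labels of the next positive run,

$$w'(u)=\max\{-\lambda,\ \lambda-jb+(2m+j)u\}.$$

Suppose $p\le0$. For $0\le j\le m$, the prediction at this point is

$$\xi_j=-\frac{\lambda-jb-p}{2m+j}\le0.$$

For $j<m$, the function $\psi_t$ is quadratic on $[\xi_j,\xi_{j+1}]$ with second derivative $2m+j+1\le3m$. Its slope at $\xi_j$ is $\xi_j-b\le-b$, and its minimum is at $\xi_{j+1}$. Hence $S_t\ge b^2/(6m)$.

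So every complete positive run after the second run contributes at least $b^2/6$. For $p>0$, the negative runs do the same by symmetry. There are at least $n/(4m)-2$ such runs, and therefore

$$R_n\ge c_1n/\lambda-1-2\lambda$$

for an absolute constant $c_1>0$. Since $1+2\lambda\le10\lambda\le10c_0^2n/\lambda$, choosing $10c_0^2\le c_1/2$ gives $R_n\ge c_1n/(2\lambda_0)=\Omega(\sqrt{nC_n})$. $\square$

## B Proofs for Section 4

*Proof of Theorem 6.* Let $x_t^i$ be the predictions of the mean oracles and $x_t$ their weighted average. Take $g$ from EC-2 at $x_t$ and put $z_i=-\frac\alpha2\langle g,x_t^i-x_t\rangle$. Then $|z_i|\le1/4$, and

$$\exp\big(\tfrac\alpha2(f_t(x_t)-f_t(x_t^i))\big)\le e^{z_i-z_i^2}\le1+z_i.$$

The $z_i$ have weighted mean zero, so the total weight is multiplied by at most $e^{-\alpha f_t(x_t)/2}$ in round $t$. The regret to each oracle is thus at most $\frac2\alpha\log(|\mathcal N|\lceil\sqrt n\rceil)$.

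Define $k_*$ by $k_*^3=\alpha\bar C\sqrt{nQ}$. The claimed leading term is $3k_*^2/(2\alpha)$. If $k_*>\sqrt n$, it exceeds the trivial bound $n\delta/\alpha$.

Otherwise take $k=\max\{1,\lceil k_*\rceil\}$ and the point $u_0\in\mathcal N$ nearest to $u_1$. By Theorem 5, $\alpha$ times the regret of this oracle is at most

$$\frac{k_*^3}k+\frac{k^2}2=\frac32k_*^2+\frac{(k-k_*)^2(k+2k_*)}{2k}\le\frac32k_*^2+\frac32.\qquad\square$$

*Proof of Theorem 7.* Translate $\mathcal W$ so that $0$ is an interior point. We use the notation and lemmas of Appendix C.

*Step 1: the losses.* By Lemma 11, $\Lambda=\Lambda_{\Sigma^*}$ for a finite convex combination $\Sigma^*$ of matrices $gg^\top$ with $g\in\mathcal G$. Approximate its weights by multiplicities and append a basis of $\mathbb R^d$ from $\mathcal G$. This gives $v_1,\dots,v_k\in\mathcal G$ such that

$$\Sigma=\frac1k\sum_{j=1}^kv_jv_j^\top$$

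is positive definite and $\Sigma\succeq0.99\,\Sigma^*$. Hence $\Lambda_\Sigma\ge0.99\Lambda$.

Extend $v_t$ periodically. With independent uniform signs $\epsilon_t$ and $\sigma=1-\delta$, let

$$f_t(x)=-\sigma\epsilon_t\langle v_t,x\rangle+\tfrac\alpha2\langle v_t,x\rangle^2.$$

On $\mathcal W$, the gradient is $v_t$ times a scalar of absolute value at most $\sigma+\delta=1$. So EC-2 holds and $e^{-\alpha f_t}$ is concave. Every learner has $\mathbb Ef_t(x_t)\ge0$. It remains to construct a comparator with negative expected loss.

*Step 2: a Gaussian template.* Since $0.99/96>1/100$, Lemma 12 provides $T$ and $N$ with $\mathbb EV(Z)>T\Lambda/100$. The maximizer in the definition of $V(z)$ is continuous in $z$ and grows at most linearly.

Multiply it by a continuous cutoff. By dominated convergence, we obtain a continuous, compactly supported map $U$ such that

$$\Gamma=\mathbb E\,\mathrm{gain}(Z,U(Z))\quad\text{and}\quad c=\mathbb E\,\mathrm{TV}_0(U(Z))$$

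satisfy $\Gamma\ge c+T\Lambda/100$. In particular $c>0$. The AM–GM inequality gives

$$\frac\Gamma{T^{1/3}c^{2/3}}\ge3\Big(\frac\Lambda{400}\Big)^{1/3}>0.407\,\Lambda^{1/3}. \tag{6}$$

*Step 3: the comparator.* Put $h=T/N$ and $\theta=0.99$. Let $m$ be the smallest multiple of $k$ with

$$m^{3/2}\ge\frac{\sigma\sqrt h\,c\,n}{\theta\alpha NC_n}.$$

Split the horizon into $M=\lfloor n/(Nm)\rfloor$ blocks, each made of $N$ cells of $m$ rounds. The assumptions on $C_n$ give

$$m\to\infty,\qquad M\sim\Big(\frac nT\Big)^{1/3}\Big(\frac{\theta\alpha C_n}{\sigma c}\Big)^{2/3}\to\infty.$$

Within a block, put $Y_i=\sqrt{h/m}\sum_{t\in\text{cell }i}\epsilon_tv_t$. By the central limit theorem, $Y=(Y_1,\dots,Y_N)$ converges in law to $Z$.

On cell $i$, use the comparator $\kappa U_i(Y)$, where $\kappa=(\sigma/\alpha)\sqrt{h/m}$. Use zero in any remaining rounds. These points lie in $\mathcal W$ for large $n$, because $U$ is bounded and $\kappa\to0$. Direct substitution shows that the comparator's loss on the block is

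$$-\frac{\sigma^2}\alpha\,\mathrm{gain}(Y,U(Y)).$$

*Step 4: the budget.* The comparator's path length is at most $\kappa$ times the sum of $\mathrm{TV}_0(U(Y))$ over the blocks. These terms are independent and uniformly bounded, and their means tend to $c$. Since $\kappa Mc\le\theta C_n$, Chebyshev's inequality shows that the budget is exceeded with probability $o(1)$. On that event, replace the comparator by zero.

The block gains are also uniformly bounded, with means tending to $\Gamma$. The expected regret is therefore at least

$$\frac{\sigma^2}\alpha M(\Gamma-o(1))=(1-o(1))\,\theta^{2/3}\sigma^{4/3}\Big(\frac{nC_n^2}\alpha\Big)^{1/3}\frac\Gamma{T^{1/3}c^{2/3}}.$$

Now apply (6) and note that $0.407\,\theta^{2/3}>2/5$. $\square$

*Calculations for Example 9.* Each dual ball is invariant under an irreducible group of orthogonal maps. The positive first Dirichlet eigenfunction $\phi$ is unique, so it shares this invariance. Hence $\int\nabla\phi\nabla\phi^\top=(\Lambda_I/d)I$, which gives $\Lambda\le G^2\Lambda_I/d$. Taking $\Sigma=G^2I/d$ in Lemma 11 gives equality.

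The cube has $\Lambda_I=d\pi^2/4$, and the Euclidean ball has $\Lambda_I=j_d^2=\Theta(d^2)$.

For $\ell_q$, put $q'=q/(q-1)$. The dual ball contains the cube $d^{-1/q'}[-1,1]^d$, so $\Lambda_I=O(d^{1+2/q'})$. The $d$-th root of its volume is $\Theta(d^{-1/q'})$, so the Faber–Krahn inequality gives the matching lower bound.

For the nuclear norm, $K$ is the operator-norm ball. It lies in the Euclidean ball of radius $\sqrt m$, so $\Lambda_I\ge j_d^2/m=\Omega(md)$. For the upper bound, let $\gamma$ be the density of a matrix with independent $N(0,1/(64m))$ entries. Its expected operator norm is at most $1/4$. The test function

$$\phi_0(p)=\sqrt{\gamma(p)}\,\min\{1,(2-2\|p\|_{\rm op})_+\}$$

has $\int\phi_0^2\ge1/2$ by Markov's inequality, and $\int\|\nabla\phi_0\|_2^2\le32md+8$. Thus $\Lambda_I=O(md)$.

## C Technical Lemmas

For $\Sigma\succeq0$, let $\Lambda_\Sigma$ be the infimum of $\int\nabla\phi^\top\Sigma\nabla\phi$ over $\phi\in H_0^1(K)$ with $\int\phi^2=1$. For $\Sigma\succ0$, this is the lowest Dirichlet eigenvalue of $-\operatorname{div}(\Sigma\nabla)$ on $K$.

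**Lemma 11 (spectral form of $\Lambda$).** *The minimum in (2) is positive and is attained by an even function. Moreover,*

$$\Lambda=\max\big\{\Lambda_\Sigma:\ \Sigma\in\operatorname{conv}\{gg^\top:g\in\mathcal G\}\big\}.$$

*Proof.* Since $\mathcal G$ contains a ball, minimizing sequences are bounded in $H^1$. Rellich's theorem and weak lower semicontinuity give a minimizer. Its value is positive, and we may take it to be nonnegative.

If $\phi^2=\beta\phi_1^2+(1-\beta)\phi_2^2$ with $\beta\in[0,1]$, the Cauchy–Schwarz inequality gives

$$\langle g,\nabla\phi\rangle^2\le\beta\langle g,\nabla\phi_1\rangle^2+(1-\beta)\langle g,\nabla\phi_2\rangle^2.$$

Thus the energy is convex in the density $\phi^2$. Symmetrizing the density gives an even minimizer. The energy is also linear and continuous in $\Sigma$, which ranges over a compact convex set. The minimax theorem of Fan (1953) allows us to exchange the two optimizations. $\square$

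For the last lemma, fix $\Sigma\succ0$, $T>0$ and an integer $N$, and put $h=T/N$. For $z,u\in(\mathbb R^d)^N$, define

$$\mathrm{gain}(z,u)=\sum_{i=1}^N\Big(\langle z_i,u_i\rangle-\frac h2u_i^\top\Sigma u_i\Big),\qquad \mathrm{TV}_0(u)=\|u_1\|+\mathrm{TV}(u)+\|u_N\|,$$

and $V(z)=\max_u\{\mathrm{gain}(z,u)-\mathrm{TV}_0(u)\}$. Let $Z_1,\dots,Z_N$ be independent $N(0,h\Sigma)$ vectors.

**Lemma 12 (the oracle fits noise).** *With $N$ ranging over powers of two,*

$$\liminf_{T\to\infty}\ \liminf_{N\to\infty}\ \frac{\mathbb EV(Z)}T\ge\frac{\Lambda_\Sigma}{96}.$$

*Proof.* Summation by parts shows that $\mathrm{TV}_0$ is the support function of the symmetric convex set

$$\mathcal K=\{(s_0-s_1,\dots,s_{N-1}-s_N):\ s_0,\dots,s_N\in K\}.$$

Use the Euclidean norm $|z|^2=\sum_iz_i^\top(h\Sigma)^{-1}z_i$, in which $Z$ is a standard Gaussian vector. Let $\Pi$ be the projection onto $\mathcal K$ in this norm. Convex duality gives $V(z)=\frac12|z-\Pi z|^2$.

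Put $\pi(b)=\mathbb P(Z\in b\mathcal K)$, and let $Z'$ be an independent copy of $Z$. For any fixed $\zeta$, the Gaussian shift formula, the symmetry of $\mathcal K$ and Jensen's inequality give

$$\mathbb P\big(Z'/\sqrt6\in\zeta+\mathcal K\big)\ge e^{-3|\zeta|^2}\pi(\sqrt6).$$

Apply this conditionally on $Z$, with $\zeta=Z-\Pi Z$. On the event on the left, $Z'/\sqrt6-Z\in2\mathcal K$. This difference has the law of $\sqrt{7/6}\,Z$. Taking expectations and using Jensen's inequality again, we obtain

$$6\,\mathbb EV(Z)\ge\log\pi(\sqrt6)-\log\pi\big(\sqrt{24/7}\big). \tag{7}$$

Realize $Z$ as the increments of a Brownian motion $B$ with covariance $t\Sigma$. We use the standard exit-time asymptotic (see Sznitman, 1998, Section 3.1): for $s$ in the interior of $bK$,

$$\lim_{T\to\infty}\frac1T\log\mathbb P\big(s-B_t\in bK\text{ for all }t\le T\big)=-\frac{\Lambda_\Sigma}{2b^2}. \tag{8}$$

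For $s=0$, the event in (8) implies $Z\in b\mathcal K$. This bounds $\pi(\sqrt6)$ from below, uniformly in $N$.

For the other term, let $N\to\infty$ through powers of two. By compactness of $K$ and continuity of $B$, the events $\{Z\in b\mathcal K\}$ decrease to the event that some $s\in bK$ satisfies $s-B_t\in bK$ for all $t\le T$.

Cover $bK$ by finitely many translates of $\eta K$ with centres in $bK$. Take a union bound, apply (8) to $(b+\eta)K$, and let $\eta\downarrow0$. This gives

$$\limsup_{T\to\infty}\ \lim_{N\to\infty}\frac{\log\pi(b)}T\le-\frac{\Lambda_\Sigma}{2b^2}.$$

Substituting both estimates into (7) gives the lower bound

$$\frac16\cdot\frac{\Lambda_\Sigma}2\Big(\frac7{24}-\frac16\Big)=\frac{\Lambda_\Sigma}{96}.\qquad\square$$
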